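# Optimal clustering in the Contextual Stochastic Block Model with many communities and covariates of arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node covariates help to cluster a network, but in high dimension their centers cannot be learned accurately and only part of their separation is usable. We identify this part for the general Contextual Stochastic Block Model, in every dimension and for every configuration of the $K$ centers. It gives an explicit exponent $I$ that involves the whole between-community scatter matrix. Throughout the range $\log K\ll I\lesssim\log n$, the optimal misclustering rate is $\exp(-(1+o(1))I)$, and the threshold for exact recovery is $I=\log n$. When $I/K\to\infty$, a polynomial-time algorithm attains this rate without being given an initial partition. The lower bound holds even if the connectivity matrix and all distances between centers are known.

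## 1 Introduction

In the Stochastic Block Model (SBM) of Holland et al. (1983), the $n$ nodes of a graph are split into $K$ hidden communities that determine the edge probabilities. The Contextual SBM (CSBM) also gives each node a Gaussian vector in $\mathbb R^d$, whose center $\mu_k$ depends on its community (Deshpande et al., 2018). Such vectors may have far more coordinates than the graph has nodes.

Braun, Tyagi and Biernacki (2022) obtained a sharp rate for the symmetric model (CSSBM). There the communities have equal sizes, and the edge probabilities are $p'\log n/n$ within communities and $q'\log n/n$ between them. Their Theorem 2 shows that an iterative least squares method has misclustering rate at most $\exp(-(1+o(1))\tilde\Delta^2)$, where
$$\tilde\Delta^2=\frac18\min_{a\ne b}\|\mu_a-\mu_b\|^2+\frac{\log n}{K}(\sqrt{p'}-\sqrt{q'})^2 .$$
It assumes $d=O(n)$, $\tilde\Delta^2\asymp\log n/K$ and $K^3=o(\tilde\Delta^2)$, and it needs an accurate initial partition.

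**Our contributions.**

- We find the optimal exponent $I$ for every $d$ and all centers, with unequal community sizes, a general connectivity matrix with comparable entries, and degrees ranging from bounded to linear. The condition on the number of communities becomes $\log K=o(I)$ (Theorem 4 and Corollary 1).
- We attain this exponent in polynomial time, without a warm start, when $K=o(I)$ (Theorem 2).
- We prove a matching lower bound, in expectation and in probability, for each configuration of the centers up to rigid motions (Theorem 3). It follows that the difficulty of separating two communities depends on the centers of all the others.

**Related work.** Abbe, Fan and Wang (2022) treat every dimension for two symmetric communities with $\mu_1=-\mu_2$. Dreveton et al. (2023) study exact recovery with known attribute distributions, and Asadi et al. (2026) correct their converse for finite alphabets. Jin et al. (2025) prove a Chernoff-type lower bound for a labeled CSBM, which their algorithm does not attain. The last three works do not account for the cost of learning the centers. Without covariates, the Chernoff exponent goes back to Abbe and Sandon (2015) and Zhang and Zhou (2016).

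For Gaussian mixtures without a graph, the cost of dimension was determined by Ndaoud (2022) for two components, and by X. Chen and Yang (2021) for exact recovery. The closest result is that of J. Chen and Yang (2026). They obtain an exponent built from pairwise distances, which is optimal for the worst configuration with a given separation, and they leave finer classes open. Our exponent is never smaller than theirs and can be larger by a factor of order $K^3$. A matrix shrinkage similar to ours appears in the Bayes risk of semi-supervised multitask learning with $d\asymp n$ (Nguyen and Couillet, 2023).

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The identity is $\mathrm{Id}$, and $X^+$ is the pseudoinverse. Sets used as subscripts select submatrices. Fix any $\kappa\ge1$. Constants $c,C,C_0,\dots$, including those hidden in $\lesssim$ and $\asymp$, depend only on $\kappa$ and on $\alpha,\omega$ below, and $n$ exceeds such a constant. "W.h.p." means with probability $1-O(n^{-\kappa-2})$.

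## 2 The statistical framework

Let $z\in[K]^n$ be the labels, and let $n_k$ be the size of community $\mathcal C_k$.

**The graph** has no loops and has independent edges $A_{ij}=A_{ji}\sim\mathcal B(\Pi_{z_iz_j})$, where $\Pi$ is symmetric. With $\rho=\max_{a,b}\Pi_{ab}$, we assume for constants $\alpha\ge1$ and $\omega\ge2$ that
$$2\le K\le n^{1/7},\qquad \frac n{\alpha K}\le n_k\le\frac{\alpha n}K,\qquad \Pi_{ab}\ge\frac\rho\omega,\qquad \frac1n\le\rho\le1-\frac1\omega. \tag{1}$$

**The covariates** are independent vectors $X_i\sim\mathcal N(\mu_{z_i},\sigma^2\mathrm{Id}_d)$, independent of $A$. Nothing is assumed about $d$ or the centers. Like Braun et al., we take $K$ and $\sigma$ as known, and we set $\sigma=1$. Our algorithms also use the bounds $\alpha$ and $\omega$.

**The misclustering rate** $r(\hat z,z)$ is the fraction of nodes on which $\hat z$ and $z$ differ, minimized over permutations of the labels.

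**The exponent** is built from the scatter matrix
$$S=\sum_kn_k(\mu_k-\bar\mu)(\mu_k-\bar\mu)^\top,\qquad \bar\mu=\frac1n\sum_kn_k\mu_k .$$
Let $\delta_{ab}=\mu_a-\mu_b$, and put
$$\gamma_S(\delta)^2=\delta^\top S(S+d\,\mathrm{Id})^{-1}\delta,\qquad \Gamma_{ab}=\gamma_S(\delta_{ab})^2 .$$
With $\psi_t(p,q)=-\log\big(p^{1-t}q^t+(1-p)^{1-t}(1-q)^t\big)\ge0$, define
$$I_{ab}=\max_{0\le t\le1}\Big\{\sum_kn_k\psi_t(\Pi_{ak},\Pi_{bk})+\frac{t(1-t)}2\Gamma_{ab}\Big\},\qquad I=\min_{a\ne b}I_{ab}.$$
In particular $\Gamma_{ab}\le8I_{ab}$.

**Lemma 1.** *Items (a) and (b) hold for all positive semidefinite $S,S'$.*

*(a) If $S'\succeq tS$ with $0<t\le1$, then $\gamma_{S'}^2\ge t\gamma_S^2$.*

*(b) If $\delta\delta^\top\preceq\beta S$ with $\beta>0$, then*
$$\|\delta\|^2-d\beta\le\frac{\|\delta\|^4}{\|\delta\|^2+d\beta}\le\gamma_S(\delta)^2\le\|\delta\|^2 .$$

*(c) The scatter matrix satisfies $\delta_{ab}\delta_{ab}^\top\preceq(n_a^{-1}+n_b^{-1})S$.*

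*Proof.* The matrix $\mathrm{Id}-d(S+d\,\mathrm{Id})^{-1}$ increases with $S$, and $tx/(tx+d)\ge tx/(x+d)$. This gives (a). In (b), $\delta$ lies in the range of $S$ and $\delta^\top S^+\delta\le\beta$. Cauchy–Schwarz gives $\|\delta\|^4\le\gamma_S(\delta)^2\,\delta^\top(\mathrm{Id}+dS^+)\delta$, and the outer inequalities are immediate. For (c), apply Cauchy–Schwarz to $\langle x,\mu_a-\bar\mu\rangle-\langle x,\mu_b-\bar\mu\rangle$. ∎

**Remark 1.** The bound $K\le n^{1/7}$ is automatic in the range $\log K\ll I\lesssim\log n$.

## 3 How to use covariates whose centers cannot be learned?

We learn a subspace of dimension at most $K$ from most of the nodes, and project the remaining nodes on it. Lemma 3 shows that the projected centers are at distance about $\sqrt{\Gamma_{ab}}$. Unlike the centers themselves, their projections can be estimated.

### 3.1 The refinement step

Assign each node independently and uniformly to one of $L=\lceil\log n\rceil$ folds $F_1,\dots,F_L$. Set $F_0=\emptyset$, and for $0\le\ell\le L$ put
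$$H_\ell=(F_1\cup F_2)\setminus F_\ell,\qquad J_\ell=[n]\setminus(F_1\cup F_2\cup F_\ell).$$

**Algorithm 1 (Cross-fitted likelihood refinement).** For $\ell=1,\dots,L$, with $J=J_\ell$:

1. Obtain from an initializer a matrix $V$ with orthonormal columns and $K$ pairs $(\hat\pi_k,\hat m_k)$, where $\hat\pi_k\in(0,1)^J$. They must be computed without the edges and covariates of $F_\ell$. Only the order of the pairs may depend on all the data.
2. Give each $i\in F_\ell$ the label $k$ that maximizes
$$\sum_{j\in J}\big[A_{ij}\log\hat\pi_{kj}+(1-A_{ij})\log(1-\hat\pi_{kj})\big]-\tfrac12\|V^\top X_i-\hat m_k\|^2 .$$

Classifying held-out nodes by likelihood and then aligning the runs follows Gao et al. (2017).

### 3.2 Initialization

Both initializers are run for $\ell=0,\dots,L$ with $J=J_\ell$. Let $\bar A$ be the edge density inside $J$, and let $\hat\rho=\min(2\omega\bar A,1-1/\omega)$. The map $\mathrm{clip}$ projects each entry onto $[\hat\rho/(4\omega^2),\hat\rho]$. An undefined step returns an arbitrary value.

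The first initializer combines projection of held-out data (McSherry, 2001; see also Vempala and Wang, 2004) with farthest-first traversal (Gonzalez, 1985).

**Algorithm 2 (`Spec`).**

1. In $A_{JJ}$, set to zero the rows and columns with sum above $12n\hat\rho$. Let $U$ hold the $K$ eigenvectors of the resulting matrix $\tilde A$ with the largest absolute eigenvalues.
2. Let $V$ hold the top $\min(K,d)$ right singular vectors of $X_J$ after subtracting its mean row.
3. For $j\in H_\ell$, put $\phi_j=(U^\top A_{Jj}/\sqrt{\hat\rho},\,V^\top X_j)$ and $B_j=\{i\in H_\ell:\|\phi_i-\phi_j\|\le8\sqrt K\}$. Call $j$ *dense* if $|B_j|\ge N_0:=n/(4\alpha KL)$.
4. Choose dense nodes $j_1,\dots,j_K$, the *anchors*. Each one after the first maximizes the $\phi$-distance to the set of earlier ones. Put $\hat\pi_k=\mathrm{clip}(UU^\top A_{Jj_k})$ and $\hat m_k=V^\top X_{j_k}$.
5. In run $0$, label each node of $H_0$ by its nearest anchor. In the other runs, rename anchor $j$ by the majority of these labels in $B_j$.

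**Computational cost.** With `Spec`, Algorithm 1 uses $O(\log n)$ truncated spectral decompositions and $O(nK(n+d)\log n)$ further operations.

The second initializer takes exponential time. It looks for a partition whose fitted model is stable under refinement, in the spirit of Goldenshluger and Lepski (2011).

For a partition $\mathcal P$ of $J$, let $Q_{\mathcal P}$ project onto the vectors that are constant on cells and sum to zero. Let $M_{\mathcal P}$ be the $J\times J$ matrix of clipped edge densities between cells, where a block without node pairs has density $0$. Define
$$R_{\mathcal P}=\Big[\,M_{\mathcal P}/\sqrt{\hat\rho}\,,\ \ (Q_{\mathcal P}X_JX_J^\top Q_{\mathcal P})^{1/2}-\sqrt d\,Q_{\mathcal P}\Big].$$
For $y,y'\in[K]^J$, let $y\wedge y'$ be their common refinement and $h(y,y')$ their Hamming distance up to permutation. Put $\mathrm{pen}(h)=K^4+\log n+h\log(enK/h)$, which increases on $[0,n]$.

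**Algorithm 3 (`Search`).**

1. Choose $\hat y\in[K]^J$ minimizing $\max_{y'}\|R_{y\wedge y'}-R_y\|_F^2/\mathrm{pen}(h(y,y'))$ over $y$. Let $\hat\pi_k$ be the common row of $M_{\hat y}$ on class $k$.
2. Write $Q_{\hat y}=\Omega^\top\Omega$, where $\Omega$ has orthonormal rows. Let $V$ be an orthonormal basis of the row space of $X'=\Omega X_J$.
3. Put $T=X'$ if $d<100n/K$. Otherwise put $T=X'-d(X'X'^\top)^{-1}X'$, the shrinkage of Efron and Morris (1972).
4. Put $\hat m_k=V^\top(\bar X_J+t_k)$, where $\bar X_J$ is the mean row of $X_J$ and $t_k$ is the common row of $\Omega^\top T$ on class $k$.
5. Rename the classes to agree as much as possible with those of run $0$ on $J$.

## 4 Theoretical analysis

Section 4.1 reduces the analysis to two conditions on the initializer. Section 4.2 treats `Spec`, Section 4.3 gives the lower bound, and Section 4.4 treats `Search`. Proofs not given here are in the supplementary material.

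### 4.1 Analysis principle

By Chernoff's bound, w.h.p. $n_k/(2L)\le|\mathcal C_k\cap F_\ell|\le2n_k/L$ for all $k$ and all $\ell\ge1$. We condition on such folds. Let $n_k^J$ and $S_J$ be the sizes and the scatter matrix of the set $J=J_\ell$. A second moment matrix is smallest when taken about the mean, so
$$n_k^J\ge(1-6/L)n_k,\qquad S_J\succeq(1-6/L)S. \tag{2}$$
The expected number of edges in $J$ is at least $cn$, so w.h.p. $\rho\le\hat\rho\le4\omega\rho$. The clipping interval then contains all entries of $\Pi$ and lies in
$$\mathcal I=[\rho/(4\omega^2),\ \min(4\omega\rho,1-1/\omega)].$$

For a vector $\pi$ with entries in $\mathcal I$, let $\mathbb Q_{\pi,m}=\bigotimes_j\mathcal B(\pi_j)\otimes\mathcal N(m,\mathrm{Id})$. For two such laws, define a distance $D$ and the Chernoff information $\mathsf C$ by
$$D^2=\frac{\|\pi-\pi'\|^2}\rho+\|m-m'\|^2,\qquad \mathsf C=\max_{0\le t\le1}\Big\{\sum_j\psi_t(\pi_j,\pi_j')+\frac{t(1-t)}2\|m-m'\|^2\Big\}.$$

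**Lemma 2.** *Let $\mathbb Q,\mathbb Q'$ be two such laws.*

*(a) $\mathsf C\asymp D^2$.*

*(b) If laws $\hat{\mathbb Q},\hat{\mathbb Q}'$ of this form are within distance $\eta$ of $\mathbb Q,\mathbb Q'$ respectively, then*
$$\mathbb Q\big(d\hat{\mathbb Q}'/d\hat{\mathbb Q}\ge1\big)\le\exp(-\mathsf C+C\eta(D+\eta)).$$

*(c) The Bayes error for testing $\mathbb Q$ against $\mathbb Q'$ with equal priors is at least $\frac12\exp(-\mathsf C-CD)$.*

Item (a) implies
$$I_{ab}\asymp\rho^{-1}\sum_kn_k(\Pi_{ak}-\Pi_{bk})^2+\Gamma_{ab}. \tag{3}$$

Write $\pi_k=(\Pi_{kz_j})_{j\in J}$ and $\epsilon=7/L+1/I$.

**Condition 1 (subspace error).** In every run, $\|V^\top\delta_{ab}\|\ge\sqrt{(1-\epsilon)\Gamma_{ab}}-\eta$ for all $a\ne b$.

**Condition 2 (parameter error).** Up to a permutation common to all runs, every $\hat\pi_k$ has entries in $\mathcal I$ and $\|\hat\pi_k-\pi_k\|^2/\rho+\|\hat m_k-V^\top\mu_k\|^2\le\eta^2$.

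**Theorem 1.** *Suppose that Conditions 1 and 2 hold for some $\eta\ge1$ with probability at least $1-n^{-\kappa-1}$. If $I\ge C_0(\eta^2+\log K)$, then Algorithm 1 satisfies*
$$\mathbb E\,r(\hat z,z)\le K\exp(-I+C\eta\sqrt I)+n^{-\kappa}.$$

*Proof.* Fix $i\in F_\ell$ with $z_i=a$. Condition on $V$ and the unordered pairs of run $\ell$, which are independent of the data of node $i$. Suppose they satisfy both conditions in some order.

The observation $(A_{iJ},V^\top X_i)$ has law $\mathbb Q_a:=\mathbb Q_{\pi_a,V^\top\mu_a}$. By (2), Condition 1 and $\Gamma_{ab}\le8I_{ab}$, for $C_0$ large,
$$\mathsf C(\mathbb Q_a,\mathbb Q_b)\ge(1-\epsilon)I_{ab}-\eta\sqrt{I_{ab}}\ge(1-\epsilon)I-\eta\sqrt I\ge I/2 .$$
The same holds for every pair of communities. By Lemma 2(a) the laws $\mathbb Q_k$ are more than $2\eta$ apart, so the order in Condition 2 is unique.

The function $x-C\eta\sqrt x$ increases for $x\ge I/2$. Lemma 2(a,b) therefore bounds the probability that some $b\ne a$ scores at least as high as $a$ by
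$$K\exp\big(-(1-\epsilon)I+C\eta\sqrt I\big).$$
If $I\le4(\kappa+1)\log n$, then $\epsilon I\le C$. Otherwise the last display is at most $e^{-I/4}\le n^{-\kappa-1}$. Average over $i$, and add the probability that the folds or the conditions fail. ∎

### 4.2 Guarantees for `Spec`

**Theorem 2.** *Assume (1) and $I\ge C_0K$. Algorithm 1 with `Spec` runs in polynomial time and satisfies*
$$\mathbb E\,r(\hat z,z)\le\exp\big(-I+C\sqrt{KI}\big)+n^{-\kappa}.$$

Appendix A verifies the two conditions with $\eta=C\sqrt K$. The projected noise has norm $O(\sqrt K)$, so one typical node per community is an adequate parameter estimate.

### 4.3 Minimax lower bound

Fix any parameters satisfying (1). Let $\Theta$ consist of the models with the same $\Pi$, with community sizes within $\sqrt n$ of the $n_k$, and with centers $O\mu_k+v$, where $O$ is orthogonal and $v\in\mathbb R^d$. All distances between centers are constant on $\Theta$.

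**Theorem 3.** *Assume (1) and $1\le I\le\sqrt n$. Put $r_0=K^{-1}\exp(-I-C\sqrt I)$ for a large constant $C$. Every estimator satisfies*
$$\sup_\Theta\mathbb E\,r(\hat z,z)\ge r_0 .$$
*If $nr_0\ge1$, it also satisfies $\inf_\Theta\mathbb P(r(\hat z,z)\le r_0)\le5/I$.*

Randomizing the centers is the approach of Ndaoud (2022). In Appendix B we use a random rotation, which keeps the geometry fixed, and show that only the projection on the span of the empirical centers is useful.

### 4.4 Guarantees for `Search`

**Theorem 4.** *Assume (1) and $I\ge C_0\log K$. Algorithm 1 with `Search` satisfies*
$$\mathbb E\,r(\hat z,z)\le K\exp\big(-I+C\sqrt I\big)+n^{-\kappa}.$$

Appendix C verifies the two conditions with $\eta=C$.

**Corollary 1.** *Assume (1) and $I/\log K\to\infty$.*

1. *If $I=O(\log n)$, then $\inf_{\hat z}\sup_\Theta\mathbb E\,r(\hat z,z)=\exp(-(1+o(1))I)$.*
2. *If $\liminf I/\log n>1$, exact recovery is possible with probability tending to one, uniformly on $\Theta$.*
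3. *If $\limsup I/\log n<1$, every estimator has $\inf_\Theta\mathbb P(r(\hat z,z)=0)\to0$.*

*If $I/K\to\infty$, the upper bounds are attained in polynomial time.*

*Proof.* On $\Theta$ the sizes vary by a factor $1+O(K/\sqrt n)$. So does the exponent, by Lemma 1(a) and the argument for (2). Also (1) holds with $2\alpha$. Apply Theorems 2–4, with $\kappa\log n\ge I$ for item 1. For item 2, take $\kappa=2$ and use $\mathbb P(r>0)\le n\mathbb E\,r$. ∎

**Existing theoretical results.** Under the CSSBM the maximizer is $t=1/2$, and
$$I=(1+o(1))\frac{\log n}K(\sqrt{p'}-\sqrt{q'})^2+\frac18\min_{a\ne b}\Gamma_{ab}.$$
By Lemma 1, $I=(1+o(1))\tilde\Delta^2$ whenever $d=o(n\tilde\Delta^2/K)$. This recovers the exponent of Braun et al., here in expectation and for a different algorithm. In their regime $\tilde\Delta^2\asymp\log n/K$, they need $K=o(\log^{1/4}n)$. Theorem 2 needs $K=o(\sqrt{\log n})$, and Theorem 4 needs $K\log K=o(\log n)$.

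For equal sizes and centers at mutual distance $\Delta$, we have $\Gamma_{ab}=\Delta^4/(\Delta^2+2Kd/n)$. With $K=2$ this gives the threshold of Abbe, Fan and Wang.

A constant $\Pi$ gives the Gaussian mixture model. There the exponent of J. Chen and Yang is
$$\min_{a\neq b}\ \frac18\,\frac{\|\delta_{ab}\|^4}{\|\delta_{ab}\|^2+d(n_a^{-1}+n_b^{-1})}.$$
Their partial recovery bound requires this quantity to dominate $K$, and all distances to be comparable. By Lemma 1 it is at most $I$. For equal sizes and $\mu_k=k\delta$, we get
$$I=\frac18\,\frac{\|\delta\|^4}{\|\delta\|^2+12d/(n(K^2-1))}.$$
When $d\gg nK^2\|\delta\|^2$, this exceeds the pairwise exponent by the factor $(1+o(1))K(K^2-1)/6$, which is already $4$ for $K=3$.

## 5 Future work

We have no efficient method for $\log K\ll I\lesssim K$. The low-degree bounds of Even et al. (2024) for Gaussian mixtures suggest a computational barrier near $I\asymp K$, up to logarithmic factors. Other open cases are $I\asymp\log K$, unknown or anisotropic noise, and connectivity matrices with entries of different orders.

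## References

- Abbe, E., Fan, J., Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. *Ann. Statist.* 50.
- Abbe, E., Sandon, C. (2015). Community detection in general stochastic block models. *FOCS*.
- Araki, H., Yamagami, S. (1981). An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81.
- Asadi, A. R., Davoodi, A., Javadi, R., Parvaresh, F. (2026). Exact recovery in the data block model. arXiv:2602.05852.
- Braun, G., Tyagi, H., Biernacki, C. (2022). An iterative clustering algorithm for the Contextual Stochastic Block Model with optimality guarantees. *ICML*.
- Chen, J., Yang, Y. (2026). Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677.
- Chen, X., Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inf. Theory* 67.
- Davidson, K., Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
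- Deshpande, Y., Montanari, A., Mossel, E., Sen, S. (2018). Contextual stochastic block models. *NeurIPS*.
- Dreveton, M., Fernandes, F., Figueiredo, D. (2023). Exact recovery and Bregman hard clustering of node-attributed stochastic block model. *NeurIPS*.
- Efron, B., Morris, C. (1972). Empirical Bayes on vector observations. *Biometrika* 59.
- Even, B., Giraud, C., Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. *COLT*.
- Gao, C., Ma, Z., Zhang, A. Y., Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. *JMLR* 18.
- Goldenshluger, A., Lepski, O. (2011). Bandwidth selection in kernel density estimation. *Ann. Statist.* 39.
- Gonzalez, T. (1985). Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38.
- Holland, P., Laskey, K., Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks* 5.
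- Jin, D., Zhang, Y., Zhang, Q. (2025). Community detection for Contextual-LSBM. arXiv:2501.11139.
- Le, C. M., Levina, E., Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures Algorithms* 51.
- McSherry, F. (2001). Spectral partitioning of random graphs. *FOCS*.
- Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50.
- Nguyen, M.-T., Couillet, R. (2023). Asymptotic Bayes risk of semi-supervised multitask learning on Gaussian mixture. arXiv:2303.02048.
- Vempala, S., Wang, G. (2004). A spectral algorithm for learning mixture models. *J. Comput. Syst. Sci.* 68.
- Zhang, A. Y., Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. *Ann. Statist.* 44.

# Supplementary Material

Appendices A, B and C prove Theorems 2, 3 and 4. Appendix D proves Lemma 2 and contains the matrix estimates, Lemmas 3 and 4.

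## A Proof of Theorem 2

Fix a run. All statements below hold w.h.p., and a union bound covers the $L+1$ runs.

**The covariate subspace.** Let the rows of $\Omega$ be an orthonormal basis of the zero-sum vectors in $\mathbb R^J$. Then $\Omega X_J=Y+E$, where $E$ is standard Gaussian and $Y^\top Y=S_J$. The top right singular vectors of this matrix form $V$. Apply Lemma 3(a,c) with $s=n$ and $\beta=4\alpha K/n$, as Lemma 1(c) allows. This gives
$$\|V^\top\delta_{ab}\|\ge\gamma_{S_J}(\delta_{ab})-C\sqrt K .$$
Condition 1 follows from (2) and Lemma 1(a).

**The graph subspace.** We use Theorem 2.1 of Le et al. (2017). Consider a graph on $n'$ nodes with independent edges and largest edge probability $\rho$. For $x\ge1$, with probability at least $1-n'^{-x}$, reducing the weights of edges incident to any set of at most $10/\rho$ nodes gives a matrix $A'$ with
$$\|A'-\mathbb EA\|\le Cx^{3/2}\big(\sqrt{n'\rho}+\sqrt{d_{\max}(A')}\big),$$
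where $d_{\max}$ is the maximal degree.

Let $b=\lceil1/\rho\rceil$. A fixed set of $b$ nodes meets more than $6bn\rho$ edges with probability at most $2^{-6bn\rho}\le2^{-6n}$. A union bound over sets shows that fewer than $b$ nodes are trimmed.

The matrix $M=(\Pi_{z_iz_j})_{i,j\in J}$ has rank at most $K$, and $\|M-\mathbb EA_{JJ}\|\le\rho$. Hence
$$\|M(\mathrm{Id}-UU^\top)\|\le2\|\tilde A-M\|\lesssim\sqrt{n\rho}.$$
The row $\pi_k$ occurs at least $n/(2\alpha K)$ times in $M$, so
$$\|(\mathrm{Id}-UU^\top)\pi_k\|\lesssim\sqrt{K\rho}. \tag{4}$$

**The anchors.** Condition on $A_{JJ}$ and $X_J$. The vectors $\phi_j$, $j\in H_\ell$, are independent, have dimension at most $2K$, and have covariance at most $\mathrm{Id}$. Their means are $\bar\phi_{z_j}$, where $\bar\phi_k=(U^\top\pi_k/\sqrt{\hat\rho},V^\top\mu_k)$.

Put $\lambda=24\alpha\sqrt K$. By (2), (3), (4) and Condition 1, for $C_0$ large,
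$$\|\bar\phi_a-\bar\phi_b\|\ge c\sqrt I-C\sqrt K>4\lambda\qquad(a\ne b). \tag{5}$$
Each community has between $2N_0$ and $16\alpha^2N_0$ nodes in $H_\ell$, and $|H_\ell|\le16\alpha KN_0$. We claim the following.

1. Each community has at least $N_0$ nodes within $4\sqrt K$ of their mean.
2. Each community has fewer than $N_0/4$ nodes farther than $\lambda$ from their mean.
3. For each $j$, fewer than $N_0/4$ nodes $i\in B_j$ satisfy $\|\bar\phi_{z_i}-\phi_j\|>\lambda$.

By Markov's inequality, a node is counted in item 1 with probability at least $7/8$. The expected count in item 2 is at most $16\alpha^2N_0\cdot2K/\lambda^2=N_0/18$.

For item 3, condition on $\phi_j$. A counted node $i\ne j$ deviates from its mean by at least $\lambda-8\sqrt K$ in the fixed direction of $\phi_j-\bar\phi_{z_i}$. By Chebyshev's inequality this has probability at most $1/(256\alpha^2K)$. The expected count is thus at most $1+N_0/16$. Since $N_0\ge\sqrt n$, Chernoff's bound proves all three claims.

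The nodes in item 1 are dense. By item 3, every dense node is within $\lambda$ of some $\bar\phi_k$. By (5), the dense nodes form $K$ nonempty groups of diameter at most $2\lambda$, at mutual distance more than $2\lambda$. The traversal therefore selects one anchor in each group.

The anchor near $\bar\phi_k$ gives $\|\hat m_k-V^\top\mu_k\|\le\lambda$. Clipping does not increase the distance to $\pi_k$, so (4) gives $\|\hat\pi_k-\pi_k\|\lesssim\sqrt{K\rho}$.

**Alignment.** By item 2 and (5), run $0$ mislabels fewer than $N_0/4$ nodes of each community, up to one permutation. Let $j$ be the anchor near $\bar\phi_k$ in another run. By item 3 and (5), fewer than $N_0/4$ nodes of $B_j$ lie outside $\mathcal C_k$. Since $|B_j|\ge N_0$, the majority vote is correct.

Both conditions thus hold with $\eta=C\sqrt K$. Theorem 1 concludes the proof, because $\log K\le\sqrt{KI}$. ∎

## B Proof of Theorem 3

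Let $a,b$ attain $I$, and write $\delta=\delta_{ab}$ and $s=n/K$. Translate the centers so that $\bar\mu=0$. Fix an integer $1\le f\le n/(2\alpha K)$.

**The prior.** Let $F$ consist of $\lceil f/2\rceil$ nodes of $\mathcal C_a$ and $\lfloor f/2\rfloor$ nodes of $\mathcal C_b$. Redraw their labels independently and uniformly in $\{a,b\}$. Then permute all nodes uniformly, and rotate the centers by an independent Haar orthogonal matrix $O$. By Chebyshev's inequality the resulting model is outside $\Theta$ with probability at most $f/n$. It always lies in $\Theta$ when $f=1$.

**Reduction to recovering $z_F$.** Reveal $F$ and the labels on $J=[n]\setminus F$, and note that $n_k^J\ge n_k/2$. Given an estimator $\hat z$, let $\tilde z$ be its relabeling that agrees best with $z_J$. If $r(\hat z,z)<1/(4\alpha K)$, this is the relabeling that attains $r(\hat z,z)$.

Given $z$ and the data, nodes of the same community are equally likely to lie in $F$. Each therefore does so with probability at most $2\alpha Kf/n$. Hence
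$$\mathbb P(\tilde z_F\ne z_F\mid z,\hat z)\le4\alpha Kf\,r(\hat z,z), \tag{6}$$
a bound that is trivial when $r(\hat z,z)\ge1/(4\alpha K)$.

**Rotation invariance.** Write $X=X^0O^\top$, where $X^0$ has the unrotated centers and is independent of $O$. Let $G$ be the $K\times d$ matrix whose $k$th row is $(n_k^J)^{-1/2}\sum_{j\in J\cap\mathcal C_k}X_j^0$. Then $G=Y+E$, with $E$ standard Gaussian and
$$S/2\preceq Y^\top Y=\sum_kn_k^J\mu_k\mu_k^\top\preceq S .$$
Let $P$ be the projector on the row space of $G$ if $d\ge100s$, and $P=\mathrm{Id}$ otherwise. Let $W$ be the Gram matrix of the vectors $x_j=(\mathrm{Id}-P)X_j^0$, $j\in F$.

The edges inside $J$ and the observed within-community residuals on $J$ are independent of everything else. The remaining covariates are $GO^\top$ and $X_F^0O^\top$. Their conditional law depends only on the Gram matrix of the rows of $G$ and $X_F^0$, which is a function of $G$, $(PX_j^0)_{j\in F}$ and $W$.

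It thus suffices to bound the success probability of randomized rules that observe
$$G,\qquad o_j=(A_{jJ},PX_j^0)\quad(j\in F),\qquad w=(A_{FF},W).$$
Given $G$ and $z_F$, the $o_j$ and $w$ are independent, and the law of $o_j$ depends only on $z_j$.

Fix $G$ in the event $\mathcal G_s$ of Lemma 3. Lemmas 1 and 3(a), with $\beta=4\alpha/s$, give
$$\|\delta\|^2\le\Gamma_{ab}+Cd/s,\qquad \|P\delta\|\le\sqrt{\Gamma_{ab}}+C. \tag{7}$$
The two laws of $o_j$ therefore have Chernoff information at most $I+C\sqrt I$. By Lemma 2(a,c), their Bayes error $e_*$ satisfies
$$e_*\ge e_0:=\exp(-I-C_2\sqrt I).$$

**One label has little effect on $w$.** We show that changing one label in $F$ changes the law of $w$ in total variation by at most
$$\tau:=C_3\sqrt{fI/s}. \tag{8}$$
For $A_{FF}$, the Kullback–Leibler divergence is at most $Cf\max_k(\Pi_{ak}-\Pi_{bk})^2/\rho$. By (3) this is $O(fI/s)$, and Pinsker's inequality applies.

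For $W$, we may assume $d\ge100s$. The $x_j$ are Gaussian with identity covariance in a space of dimension $d'=d-K$, and have means $\nu_{z_j}$. Since $\mathrm{Id}-P$ annihilates the rows of $G$,
$$\nu_k=(\mathrm{Id}-P)\mu_k=-(\mathrm{Id}-P)E_{k:}/\sqrt{n_k^J}.$$
Put $\nu=\nu_a-\nu_b=\delta-P\delta$. By the definition of $\mathcal G_s$ and (7),
$$\|\nu_k\|\lesssim\sqrt{d/s},\qquad |\langle\nu,\nu_k\rangle|\lesssim\frac{\|E\delta\|+\|E\|\,\|P\delta\|}{\sqrt s}\lesssim\sqrt{dI/s}. \tag{9}$$

Suppose the label of $j$ changes. Let $B$ have rows $x_i$, $i\in F\setminus\{j\}$, and let $Q$ project on its row space. Let $B_2$ be the component of $B$ orthogonal to a fixed plane containing $\nu_a$ and $\nu_b$. It is standard Gaussian and independent of $B\nu$, and $BB^\top\succeq B_2B_2^\top$. The formula for the mean of an inverse Wishart matrix and (9) give
$$\mathbb E\|Q\nu\|^2\le\mathbb E\,(B\nu)^\top(B_2B_2^\top)^{-1}B\nu=\frac{\mathbb E\|B\nu\|^2}{d'-f-2}\lesssim\frac{fI}s. \tag{10}$$
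When $f=1$ we simply have $Q=0$.

The matrix $W$ is a function of $B$, $Qx_j$ and $\|(\mathrm{Id}-Q)x_j\|^2$, and the last two are independent given $B$. The law of $Qx_j$ changes by at most $\|Q\nu\|$ in total variation. The last variable is noncentral chi-square with $k\ge d/2$ degrees of freedom. By (9), its noncentrality changes by
$$\theta=|\langle\nu-Q\nu,\nu_a+\nu_b\rangle|\lesssim\sqrt{dI/s}+\sqrt{d/s}\,\|Q\nu\|.$$

A noncentral chi-square is a $\chi^2_{k+2Z}$ variable, where $Z$ is Poisson with mean half the noncentrality. Moreover
$$\mathrm{TV}(\chi^2_k,\chi^2_{k+2})=\tfrac12\mathbb E|\chi_k^2/k-1|\le k^{-1/2}.$$
Coupling the two Poisson variables monotonically bounds the change of law by $\theta/\sqrt k$. Averaging over $B$ with (10) proves (8).

**The success probability.** Reveal all but $g\le f$ of the labels in $F$. Let $z^\dagger$ consist of the revealed labels together with the Bayes decisions from $o_j$ on the other $g$ nodes. Its expected Hamming distance to $z_F$ is $ge_*$.

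Replace $w$ by a fresh draw from its law under $z^\dagger$. By (8), this changes the success probability of any rule by at most $\tau ge_*$. The modified rule is a randomized function of the $o_j$ and the revealed labels. Therefore
$$\mathbb P(\text{success}\mid G)\le(1-e_*)^g+\tau ge_*. \tag{11}$$

**Conclusion.** First take $f=g=1$. Then $\tau\le1/2$, so the failure probability is at least $\mathbb P(\mathcal G_s)\,e_0/2\ge e_0/4$. By (6), the average risk is at least $e_0/(16\alpha K)\ge r_0$.

Now assume $nr_0\ge1$, and take $f=\lceil I/e_0\rceil$ and $g=\lceil I/e_*\rceil$. With $C$ the constant in $r_0$,
$$f/s\le Kfr_0\le2I\exp(-(C-C_2)\sqrt I).$$
So $f$ is admissible when $C$ is large. By (6) and (11),
$$\inf_\Theta\mathbb P(r\le r_0)\le e^{-I}+\tau(I+1)+3e^{-s/2}+4\alpha Kfr_0+f/n .$$
For $C$ large, each of the five terms is at most $1/I$. ∎

## C Proof of Theorem 4

Fix a run, write $z$ for $z_J$, and put $s=n/K$. Let $M=(\Pi_{z_iz_j})_{i,j\in J}$. Let $Y$ be $\mathbb EX_J$ with its mean row removed, so that $Y^\top Y=S_J$. Define
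$$R^*=\big[M/\sqrt{\hat\rho},\ g(YY^\top)\big],\qquad g(x)=\sqrt{x+d}-\sqrt d .$$
Since $g(0)=0$, the matrix $R^*$ has a common row $R^*_{(k)}$ on each community.

Let $v=\mathbf 1_{\mathcal C_a\cap J}/n_a^J-\mathbf 1_{\mathcal C_b\cap J}/n_b^J$. Then $Y^\top v=\delta_{ab}$, and $v^\top R^*=R^*_{(a)}-R^*_{(b)}$. From $g(x)^2\ge x^2/(4(x+d))$, (2) and (3), we get
$$\|R^*_{(a)}-R^*_{(b)}\|^2\ge\|\pi_a-\pi_b\|^2/\hat\rho+\tfrac14\gamma_{S_J}(\delta_{ab})^2\gtrsim I. \tag{12}$$

**Refinements of the true partition.** Let $\mathcal P$ be a fixed refinement of $z$ with at most $K^2$ cells. We claim that, on the event $\rho\le\hat\rho\le4\omega\rho$ and outside a set of probability $2e^{-x}$,
$$\|R_{\mathcal P}-R^*\|_F^2\lesssim K^4+x. \tag{13}$$
For the covariate block, $Q_{\mathcal P}Y=Y$. Apply Lemma 4 in an orthonormal basis of the range of $Q_{\mathcal P}$, which has dimension at most $K^2$.

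For the graph block, consider an unordered pair of cells with $N\ge1$ node pairs, edge probability $p$ and observed density $\bar p$. It contributes at most $4\xi$, where
$$\xi=N\min(|\bar p-p|,4\omega\rho)^2/\rho .$$
Bernstein's inequality gives $\mathbb P(\xi>u)\le2e^{-cu}$. There are at most $K^4$ such variables and they are independent. So their sum is $O(K^4+x)$ with probability at least $1-e^{-x}$. The diagonal entries of singleton cells contribute at most $K^2$. This proves (13).

At most $(enK/h)^h$ partitions $y$ satisfy $h(y,z)=h$. A union bound shows that w.h.p.
$$\|R_{y\wedge z}-R^*\|_F^2\lesssim\mathrm{pen}(h(y,z))\quad\text{for all }y. \tag{14}$$
Applying (14) to $y'$ and to $z$ shows that the criterion of Algorithm 3 is at most $C$ at $z$. It is then at most $C$ at $\hat y$. Take $y'=z$ in the criterion and use (14) again. With $h=h(\hat y,z)$,
$$\|R_{\hat y}-R^*\|_F^2\lesssim\mathrm{pen}(h). \tag{15}$$

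**The number of errors.** Call a node *bad* if its row of $R_{\hat y}-R^*$ has norm at least half the smallest distance in (12), and *good* otherwise. By (15) there are $b\lesssim\mathrm{pen}(h)/I$ bad nodes. Rows of $R_{\hat y}$ are constant on the classes of $\hat y$, so a class contains good nodes from at most one community.

Suppose $u$ communities have no good node. Then $u\le2\alpha Kb/n$, and at most $u$ communities have good nodes in several classes. Matching the remaining communities with their classes gives $h\le b+u\alpha n/K\le(1+2\alpha^2)b$.

Thus $hI\le C_1\mathrm{pen}(h)$. Either $C_1\log(enK/h)\ge I/2$, or $hI\le2C_1(K^4+\log n)$. For $C_0$ large, it follows that
$$h\le ne^{-cI}+K^4+\log n .$$
Fix a small constant $\zeta>0$. As $K\le n^{1/7}$, for $C_0$ and $n$ large,
$$h\le\zeta n/K^2,\qquad 8\alpha Kh/n\le1/I+1/L,\qquad \mathrm{pen}(h)\lesssim s. \tag{16}$$
Every run therefore has fewer than $n/(8\alpha K)$ errors, and every community has at least $n/(2\alpha K)$ nodes in $J$. So step 5 aligns the runs correctly. We name the classes after their communities.

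Each class has at least $cs$ correctly labeled nodes. By (15) and (16), the row $\hat R_{(k)}$ of $R_{\hat y}$ on class $k$ satisfies
$$\|\hat R_{(k)}-R^*_{(k)}\|\le C. \tag{17}$$
In particular $\|\hat\pi_k-\pi_k\|\lesssim\sqrt\rho$.

**The subspace.** Let $v$ be a zero-sum vector with value $v_k$ on community $k$. Comparing it with $(v_{\hat y_i})_i$ gives
$$\|(\mathrm{Id}-Q_{\hat y})v\|^2\le4h\max_kv_k^2\le(8\alpha Kh/n)\|v\|^2 .$$
Apply this to vectors in the range of $Y$. With (2) and (16), the matrix $\hat S=Y^\top Q_{\hat y}Y$ satisfies $(1-\epsilon)S\preceq\hat S\preceq S_J$.

For $\zeta$ small, the number of labelings within Hamming distance $\zeta n/K^2$ of $z$ is at most $(eK^3/\zeta)^{\zeta n/K^2}\le e^{s/4}$. So w.h.p. the event $\mathcal G_s$ holds for the matrices $\Omega X_J$ of all these labelings, including $\hat y$. Lemma 3(a) with $P=VV^\top$ and $\beta=4\alpha/s$ gives
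$$\sqrt{(1-\epsilon)\Gamma_{ab}}-C\le\|P\delta_{ab}\|\le\gamma_{S_J}(\delta_{ab})+C. \tag{18}$$
The left inequality is Condition 1.

**The projected centers.** Let $\tilde\mu_k$ be the average of $\mu_{z_i}$ over class $k$. Lemma 3(b) gives $\|\Omega^\top T-Q_{\hat y}YP\|\lesssim\sqrt s$. Each row of this matrix is repeated at least $cs$ times, so
$$\|t_k-P(\tilde\mu_k-\mathbb E\bar X_J)\|\le C .$$
The matrix $V$ depends only on the graph and the centered covariates, and these are independent of $\bar X_J$. Hence w.h.p. $\|V^\top(\bar X_J-\mathbb E\bar X_J)\|\le1$. It follows that $\|\hat m_k-V^\top\tilde\mu_k\|\le C$.

For a node $i$ wrongly placed in class $k$, (18), (12) and (17) give
$$\|P(\mu_{z_i}-\mu_k)\|\le2\|R^*_{(z_i)}-R^*_{(k)}\|+C\le2\|(R^*-R_{\hat y})_{i:}\|+C .$$
Sum over these nodes, and use Cauchy–Schwarz, (15) and (16):
$$\|P(\tilde\mu_k-\mu_k)\|\lesssim(\sqrt{hs}+h)/s\lesssim1 .$$
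Condition 2 thus holds with $\eta=C$, and Theorem 1 concludes the proof. ∎

## D Technical lemmas

### D.1 Proof of Lemma 2

The laws $\mathbb Q_{\pi,m}$ form an exponential family with natural parameter $\vartheta=(\sqrt\rho\,\mathrm{logit}\,\pi,\ m)$. The Hessian of its log-partition function $\Psi$ is diagonal, with entries $\pi_j(1-\pi_j)/\rho$ and $1$.

The interval $\mathrm{logit}\,\mathcal I$ has bounded length, and $\log(\pi(1-\pi))$ is 1-Lipschitz in the logit. Enlarge this interval by its own length on each side. On the corresponding convex set of parameters,
$$c\,\mathrm{Id}\preceq\nabla^2\Psi\preceq C\,\mathrm{Id}.$$
In particular $\|\vartheta-\vartheta'\|\asymp D$.

(a) We have $\mathsf C=\max_t\{(1-t)\Psi(\vartheta)+t\Psi(\vartheta')-\Psi((1-t)\vartheta+t\vartheta')\}$. The expression in braces is of order $t(1-t)D^2$. From now on, $t$ denotes the maximizer.

(b) For laws with parameters $u,u'$,
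$$\log\mathbb E_\vartheta(d\mathbb Q_{u'}/d\mathbb Q_u)^t=\Psi(\vartheta+t(u'-u))-\Psi(\vartheta)-t\Psi(u')+t\Psi(u).$$
At $(u,u')=(\vartheta,\vartheta')$ this equals $-\mathsf C$. Along the segment to $(\hat\vartheta,\hat\vartheta')$, each partial gradient is $t$ times a difference of values of $\nabla\Psi$. The two points involved lie in the enlarged set, at distance $O(D+\eta)$. The segment has length $O(\eta)$, so Markov's inequality gives (b).

(c) We may assume $D>0$, so that $0<t<1$. Let $\Lambda=\log(d\mathbb Q'/d\mathbb Q)$, and let $\mathbb Q_t$ have parameter $(1-t)\vartheta+t\vartheta'$. By optimality of $t$, $\Lambda$ has mean zero under $\mathbb Q_t$. Its variance is $O(D^2)$ by the Hessian bound. Since $d\mathbb Q=e^{-\mathsf C-t\Lambda}d\mathbb Q_t$ and $d\mathbb Q'=e^{-\mathsf C+(1-t)\Lambda}d\mathbb Q_t$, Jensen's inequality gives
$$\int\min(d\mathbb Q,d\mathbb Q')\ge e^{-\mathsf C}\,\mathbb E_te^{-|\Lambda|}\ge e^{-\mathsf C-CD}.\qquad∎$$

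### D.2 Projection on a noisy row space

Let $X=Y+E\in\mathbb R^{n'\times d}$, where $Y$ is deterministic of rank at most $K$ and $E$ is standard Gaussian. In this subsection $S=Y^\top Y$. Let $P_Y$ and $P$ project on the row spaces of $Y$ and $X$. Let $\hat P$ project on the top $\min(K,n',d)$ right singular vectors of $X$.

Fix $s\ge n'$. Put $T=X$ if $d<100s$, and $T=X-d(XX^\top)^{-1}X$ otherwise. Let $\mathcal G_s$ be the event that
$$\|EP_Y\|\le3\sqrt s,\qquad \|E\|\le\sqrt d+2\sqrt s,$$
and, if $d\ge100s$, that the smallest singular value of $E$ is at least $\sqrt d-2\sqrt s$.

For a standard Gaussian $k\times k'$ matrix with $k\le k'$, the largest singular value exceeds $\sqrt{k'}+\sqrt k+x$ with probability at most $e^{-x^2/2}$. The same bound holds for the smallest falling below $\sqrt{k'}-\sqrt k-x$ (Davidson and Szarek, 2001). Hence $\mathbb P(\mathcal G_s)\ge1-3e^{-s/2}$.

**Lemma 3.** *On $\mathcal G_s$, for all $\delta,\beta$ with $\delta\delta^\top\preceq\beta S$:*

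*(a) $\big|\,\|P\delta\|-\gamma_S(\delta)\big|\lesssim\sqrt{s\beta}$;*

*(b) $\|T-YP\|\lesssim\sqrt s$;*

*(c) $\|(P-\hat P)\delta\|\lesssim\sqrt{s\beta}$.*

*Proof.* Write $\delta=Y^\top v$ with $\|v\|^2\le\beta$, and put $\gamma=\gamma_S(\delta)$. Item (c) follows from (b) once we show $\|T(P-\hat P)\|\lesssim\sqrt s$.

*Case $d<100s$.* Here $\|E\|\le12\sqrt s$. We have $(\mathrm{Id}-P)\delta=-(\mathrm{Id}-P)E^\top v$, and Lemma 1(b) gives $0\le\|\delta\|-\gamma\le\sqrt{d\beta}$. This proves (a). Also $T-YP=EP$, and $\|T(P-\hat P)\|\le\|E\|$ by Weyl's inequality.

*Case $d\ge100s$.* Both $EE^\top$ and $E(\mathrm{Id}-P_Y)E^\top$ are within $5\sqrt{sd}\le d/2$ of $d\,\mathrm{Id}$. In the decomposition
$$XX^\top=XP_YX^\top+E(\mathrm{Id}-P_Y)E^\top,$$
the first term is positive semidefinite of rank at most $K$. Hence $\|X^+\|\le\sqrt{2/d}$, and every singular value $x$ of $X$ beyond the $K$th satisfies $|x^2-d|\le5\sqrt{sd}$. For these values $|x-d/x|\lesssim\sqrt s$, so $\|T(P-\hat P)\|\lesssim\sqrt s$.

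Next, $X^+Y=PP_Y-X^+EP_Y$ has norm at most $2$. Item (b) follows from the identity
$$YP-T=(d\,\mathrm{Id}-EE^\top)(X^+)^\top-EP_Y(X^+Y)^\top .$$

For (a), let $u=(YY^\top+d\,\mathrm{Id})^{-1}YY^\top v$ and $\delta'=\delta-Y^\top u$. The singular value decomposition of $Y$ gives
$$\|u\|\le\sqrt\beta,\qquad \|Y^\top u\|^2+d\|u\|^2=\gamma^2,\qquad \|\delta'\|\le\tfrac12\sqrt{d\beta},\qquad Y\delta'=du .$$
Therefore
$$P\delta-X^\top u=X^+X(\delta'-E^\top u)=X^+\big[EP_Y\delta'+(d\,\mathrm{Id}-EE^\top)u\big]-X^+Y(EP_Y)^\top u,$$
which has norm $O(\sqrt{s\beta})$. Finally,
$$\big|\,\|X^\top u\|^2-\gamma^2\big|=\big|2u^\top EP_YY^\top u+u^\top(EE^\top-d\,\mathrm{Id})u\big|\le11\gamma\sqrt{s\beta}.$$
So $\big|\,\|X^\top u\|-\gamma\big|\le11\sqrt{s\beta}$, which proves (a). ∎

### D.3 Concentration of the matrix square root

**Lemma 4.** *Let $X=Y+E\in\mathbb R^{n'\times d}$, with $Y$ deterministic and $E$ standard Gaussian. With probability at least $1-e^{-x}$,*
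$$\big\|(XX^\top)^{1/2}-(YY^\top+d\,\mathrm{Id})^{1/2}\big\|_F\lesssim n'+\sqrt x .$$

*Proof.* Write $|X|=(XX^\top)^{1/2}$. Araki and Yamagami (1981) proved that $\||X|-|X_0|\|_F\le\sqrt2\,\|X-X_0\|_F$. The left side of the claim is thus $\sqrt2$-Lipschitz in $E$. By Gaussian concentration, it suffices to bound its mean by $Cn'$.

If $d\le2n'$, compare $[X,0]$ with $[Y,\sqrt d\,\mathrm{Id}]$. Their expected squared Frobenius distance is $2n'd\le4n'^2$.

If $d>2n'$, rotate the columns so that $Y=[Y_1,0]$ with $Y_1$ square, and split $E=[E_1,E_2]$ accordingly. Write $E_2=|E_2|O$ with $OO^\top=\mathrm{Id}$, and let $X_0=[Y_1,\sqrt d\,O]$. Then $|X_0|=(YY^\top+d\,\mathrm{Id})^{1/2}$, and
$$\mathbb E\|X-X_0\|_F^2\le n'^2+\frac1d\,\mathbb E\|E_2E_2^\top-d\,\mathrm{Id}\|_F^2\le n'^2+n'(n'+1).\qquad∎$$
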